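# The optimal convergence exponent of a splitting method for locality regularized subspace clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Locality regularized latent low-rank representation (LR-LatLRR) builds an affinity graph for semi-supervised clustering by convex optimization. Liang, Bai and Lin proved that their variant splitting method (VSM) converges for this model, but gave no rate. In this paper, we determine the optimal exponent of convergence in terms of one integer $N$. It is the number of connected components of the neighbourhood graph, plus a term that vanishes when the latent variable is strictly inactive. Let $s_k$ be the sum of the reciprocals of the first $k$ penalties. For every solvable instance with $N\ge2$, the usual proximal parameters, and non-decreasing penalties with $s_k\to\infty$, the iterates have error $O(s_k^{-1/(2^N-2)})$. Our main result is a matching lower bound. For each $N\ge2$, we construct one instance, with two suitably small weights, on which VSM started from zero attains this order for all such penalties above a prescribed level. The original penalty rule then gives the order $(\log k)^{-1/(2^N-2)}$. Furthermore, the construction realizes every nonempty compact spectrahedron, up to affine isomorphism, as the solution set of LRR, LatLRR and LR-LatLRR with the $\ell_1$ loss and suitable weights.

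**KEYWORDS** Subspace clustering; low-rank representation; splitting method; lower bound; error bound

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 90C22; 65K05; 62H30

## 1. Introduction

Graph-based semi-supervised learning propagates a few known labels along a graph learned from the data. Low-rank models are a common way to learn this graph. Liu et al. [1] proposed low-rank representation (LRR), which expresses the samples through one another with a coefficient matrix $Z$ of small nuclear norm. Liu and Yan [2] added a latent term and obtained LatLRR. Liang et al. [3] then added a graph Laplacian term and a distance penalty, which gives LR-LatLRR. In all these models the entries of $Z$ determine the edge weights. Hence the error in $Z$ matters, and not only the error in the objective value.

To solve LR-LatLRR, Liang et al. [3] linearized the method of He et al. [4] and let the penalty grow without bound. They proved that the resulting method, VSM, converges. For a related method with unbounded penalties, Lin et al. [5] bounded an optimality measure at an average of the iterates. Davis and Yin [6] established sharp rates for residuals and objective values of several splitting methods with fixed penalties. These estimates do not control the distance to a solution.

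That distance depends on the geometry of the solution set. Closed forms are known for noiseless LRR [1], for several unitarily invariant losses [7] and for noiseless LatLRR [8]. For nuclear norm regularization with a general linear map, Zhou and So [9] proved a Lipschitz error bound under strict complementarity, and showed by an example that it can otherwise fail. Sturm [10] obtained sharp Hölder error bounds for general linear matrix inequalities. Tanigawa [11] showed that the singularity degree, which governs these bounds, can grow linearly even for semidefinite matrix completion. However, such examples choose the constraints independently of the objective. In LR-LatLRR, one data matrix is both the dictionary and the right-hand side, and it also determines the two locality terms.

Motivated by these results, we ask how far the convergence theorem of [3] can be strengthened. Our contributions are as follows.

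1. We show that the Laplacian term limits the degeneracy of the model. Under the parameter conditions (2) below, VSM converges with exponent at least $1/(2^N-2)$ on every solvable instance with $N\ge2$ (Theorem 4.3). If the latent term is strictly inactive, $N$ is the number of graph components, whatever the number of samples.
2. We prove that this exponent is attained for every $N\ge2$ (Theorem 5.2). The lower bound holds on a fixed instance, at every iteration, and from the zero initial point used in [3]. It covers constant, growing and adaptively increased penalties above a prescribed level.
3. We show that, with the $\ell_1$ loss and suitable weights, the solution sets of these models include all nonempty compact spectrahedra up to affine isomorphism (Theorem 3.3).

To our knowledge, these results are new. The upper bound combines the new role of the graph with Sturm's facial reduction argument and the standard passage from Hölder regularity to rates [12]. The lower bound adapts Sturm's repeated squaring example. Theorem 3.3 is in the spirit of the universality theorem of Průša and Werner [13] for linear programming. Our instances are deliberately degenerate, and we make no lower bound claim for typical data.

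Section 2 recalls the models and two auxiliary estimates. Section 3 constructs instances with a prescribed solution set. Section 4 establishes the upper bound, and Section 5 proves the lower bound. Section 6 concludes.

## 2. Related works

### 2.1. Notations

We write $\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the nuclear, spectral, Frobenius and entrywise $\ell_1$ norms. Distances, and norms of tuples, are Euclidean. The symmetric matrices of order $d$ form $\mathbb S^d$, and the positive semidefinite ones form $\mathbb S^d_+$. A *spectrahedron* is the intersection of $\mathbb S^d_+$ with an affine subspace. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes a positive constant that may change between occurrences.

We use Hoffman's bound [15]: for a fixed consistent system of linear equations and inequalities, the distance to the solution set is at most a constant times the violation. The next two lemmas are versions of estimates in [9,14] and [10], respectively. The Appendix proves them in the form that we need.

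**Lemma 2.1:** *Let $\|P\|\le1$. Let $U,V$ contain orthonormal left and right singular vectors for the singular value $1$, with $PV=U$, and let the other singular values be at most $\vartheta<1$. For every $Z$ there is $S\succeq0$ such that*
$$\|Z-USV^T\|_F^2\le\frac{18}{1-\vartheta^2}\,\|Z\|_*\big(\|Z\|_*-\langle P,Z\rangle\big).$$
*If $\|P\|<1$, the term $USV^T$ is zero.*

In particular, $\|Z\|_*=\langle P,Z\rangle$ exactly when $Z=USV^T$ with $S\succeq0$.

**Lemma 2.2:** *Let $\mathcal P\subset\mathbb S^d$ be a polyhedron that meets $\mathbb S^d_+$. Suppose that all differences of its members vanish on a fixed subspace of codimension at most $N$, where $N\ge1$. Then, for $S$ in any bounded subset of $\mathbb S^d_+$,*
$$\operatorname{dist}(S,\mathcal P\cap\mathbb S^d_+)\le C\operatorname{dist}(S,\mathcal P)^{2^{1-N}}.$$

### 2.2. LR-LatLRR and VSM: an overview

Let $X=[X_1,\dots,X_n]\in\mathbb R^{m\times n}$. With the $\ell_1$ loss, LRR and LatLRR are
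$$\text{(P1)}\quad\min\ \|Z\|_*+\lambda_2\|E\|_1\quad\text{s.t. }X=XZ+E,$$
$$\text{(P2)}\quad\min\ \|Z\|_*+\|L\|_*+\lambda_2\|E\|_1\quad\text{s.t. }X=XZ+LX+E.$$

Following [3], join two samples if they carry the same known label, or if one is among the $K$ nearest neighbours of the other. For joined samples put $W_{ij}=\exp(-\|X_i-X_j\|^2/2)$ and $H_{ij}=0$. Otherwise put $W_{ij}=0$ and $H_{ij}=\|X_i-X_j\|$. Let $Q$ be the Laplacian of $W$, and let
$$g(Z)=\tfrac{\lambda_3}2\operatorname{Tr}(ZQZ^T)+\lambda_4\langle H,Z\rangle .$$
For positive weights and $w=(E,F,L,Z)$, LR-LatLRR is
$$\text{(P3)}\quad\min\ f(w)=\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+g(Z)+\tfrac\gamma2\|F\|_F^2\quad\text{s.t. }\mathcal R(w)=0,$$
where $\mathcal R(w)=XZ+LX+E+F-X$. Adding the entrywise constraint $Z\ge0$ gives the non-negative model (P4).

Put $\omega=\eta/\tau$, $t_k=1/\rho^k$ and $\sigma^k=\rho^k\omega+\lambda_3\|Q\|$. Let $\mathcal S$ and $\mathcal D$ denote entrywise and singular value soft thresholding. VSM is the iteration
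$$\begin{aligned}
E^{k+1}&=\mathcal S_{\lambda_2t_k}(X+t_k\Lambda^k-XZ^k-L^kX-F^k),\\
\tilde\Lambda^k&=\Lambda^k-\rho^k\mathcal R(E^{k+1},F^k,L^k,Z^k),\\
F^{k+1}&=(\rho^k\eta F^k+\tilde\Lambda^k)/(\rho^k\eta+\gamma),\\
L^{k+1}&=\mathcal D_{\lambda_1t_k/\omega}\big(L^k+(t_k/\omega)\tilde\Lambda^kX^T\big),\\
Z^{k+1}&=\mathcal D_{1/\sigma^k}\big(Z^k-(\nabla g(Z^k)-X^T\tilde\Lambda^k)/\sigma^k\big),\\
\Lambda^{k+1}&=\Lambda^k-\rho^k\mathcal R(w^{k+1}).
\end{aligned}\tag{1}$$
We study it without a stopping test and assume that
$$\eta>3,\quad0<\tau\le\frac1{\|X\|^2},\quad0<\rho^0\le\rho^1\le\cdots,\quad s_k:=\sum_{i<k}t_i\to\infty.\tag{2}$$
The analysis in [3] also requires a positive lower bound on the increments of $\rho^k$. Its update rule adds either $\rho_{\max}$ or $2.1\rho_{\max}$ at each step, so that $s_k=\Theta(\log k)$. The value $\rho^0=0$ printed there cannot be used in (1), so we take $\rho^0>0$.

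Suppose that (P3) has a solution $w^*$, with value $f^*$. All solutions have the same $F^*$, and the multiplier is $\Lambda^*=\gamma F^*$. Define
$$\Gamma(w)=f(w)-\langle\Lambda^*,\mathcal R(w)\rangle-f^*\ge0,\qquad\psi(w)=\Gamma(w)+\|\mathcal R(w)\|_F^2 .$$
Let $c=\dim\ker Q$ be the number of connected components of the graph. Optimality gives $\|\Lambda^*X^T\|\le\lambda_1$. Let $\ell$ be the multiplicity of $\lambda_1$ as a singular value of $\Lambda^*X^T$, and set
$$N=c+\ell.$$
We call the latent term *strictly inactive* if $\ell=0$.

## 3. Instances with a prescribed solution set

The loss acts separately on the columns of $X-XZ$. We therefore first encode semidefinite systems in which each equation involves a single column. We then remove this restriction.

### 3.1. Construction and optimality

A *column system* of order $q$ consists of equations
$$\alpha_h^TSe_{j_h}=\beta_h,\qquad h=1,\dots,M,$$
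for $S\in\mathbb S^q$, scaled so that $\beta_h$ and the entries of $\alpha_h$ lie in $[-1,1]$. Let $\nu(S)$ be the Euclidean norm of the violations. We assume that $\mathcal C=\{S\succeq0:\nu(S)=0\}$ is nonempty and that $\|S\|_F\le R$ on $\mathcal C$, where $R\ge1$.

Fix $K\ge2$, and put $r=K+1$ and $n=qr$. The samples form $q$ groups of size $r$, and $(j,i)$ indexes sample $i$ of group $j$. Any labelling is allowed in which no label occurs in two groups. Define
$$O=\frac1{25}\begin{pmatrix}24&-7\\7&24\end{pmatrix}\oplus I_{r-2},\qquad u=O\mathbf 1=\big(\tfrac{17}{25},\tfrac{31}{25},1,\dots,1\big)^T,$$
$$\delta=\frac1{10rnR},\qquad\iota(S)=\delta\,S\otimes u\mathbf 1^T .$$
Then $\|\iota(S)\|_F=\delta r\|S\|_F$.

Each equation gives a vector $a_h\in\mathbb R^n$. Set $a_h(j,i)=1$ for $i\ne3$, except that $a_h(j_h,1)=\delta\beta_h$. Choose $a_h(j,3)$ so that $\sum_iu_ia_h(j,i)=\alpha_h(j)$. Since $\delta\le1/90$, we have $-r\le a_h(j,3)\le-1/5$. Moreover,
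$$a_h^T(I-\iota(S))e_{(j_h,1)}=\delta(\beta_h-\alpha_h^TSe_{j_h}).\tag{3}$$
Let $A_3$ have rows $a_h^T$. Call position $(j_h,1)$ of row $h$ *marked*. Let $\Sigma_3$ be zero at the marked positions and equal to $\operatorname{sign}(A_3)$ elsewhere.

Let $m_2$ be the least power of two with $m_2\ge n$, and put $m'=m_2+M$. Let $m_1$ be the least power of two with $m_1\ge2500r^2m'n$. Put
$$m=m_1+m',\qquad\mu=\frac1{50r^2mn}.$$
Let $\Theta_1$ consist of $q$ columns of a Hadamard matrix of order $m_1$. Let $\Theta_2$ consist of $n$ columns of one of order $m_2$. Let $\mathcal G$ be the set of $n\times n$ matrices $G$ such that every absolute row sum of $G-I_q\otimes O$ is at most $1/4$. For $G\in\mathcal G$, define
$$A(G)=\begin{pmatrix}\frac{1-\mu}{rm_1}\,\Theta_1\otimes u^T\\[2pt]\frac\mu{m_2}\,\Theta_2G^T\\[2pt]\mu^2A_3\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Theta_1\otimes\mathbf 1^T\\\Theta_2\\\Sigma_3\end{pmatrix}.$$
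The first block places the groups on orthogonal lines. The third block imposes the equations, and the second will restore dual optimality. Finally, let
$$P=I_q\otimes O\Big(\tfrac{1-\mu}r\mathbf 1\mathbf 1^T+\mu I_r\Big).$$
Its singular values are $1$ and $\mu$. The matrices $USV^T$ of Lemma 2.1 are exactly the matrices $\iota(S)$ with $S\succeq0$.

**Lemma 3.1:** *Let $\lambda_2>0$ and $0\le\lambda_4\le\mu\lambda_2/(16n)$. There is $G\in\mathcal G$ such that $X=A(G)/\lambda_2$ and $\Lambda^*=\lambda_2\Sigma$ have the following properties.*

1. *The $K$ nearest neighbours of each sample are the other members of its group.*
2. *$X^T\Lambda^*-\lambda_4H=P$.*
3. *$\|\Lambda^*X^T\|\le1-1/(25r)$.*
4. *For every $S$, the marked entries of $X-X\iota(S)$ have Euclidean norm $\mu^2\delta\nu(S)/\lambda_2$. If $\|S\|_F\le R$, every unmarked entry satisfies $\Sigma_{il}(X-X\iota(S))_{il}\ge\mu^2/(10\lambda_2)$.*

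**Proof:** (1) Let $G\in\mathcal G$ and $b=(1-\mu)/(r\sqrt{m_1})$. In the first block, columns of the same group are at distance at most $14b/25$. Columns of different groups are at distance at least $17\sqrt2\,b/25>24b/25$. The remaining entries have modulus at most $\mu r$, so they add at most $2\mu r\sqrt{m'}<2b/5$ to a distance. This proves (1) for every $G\in\mathcal G$. The same estimates show that the columns of $A(G)$ have norm at most $1$.

(2) By (1), $H=H(G)$ is continuous on $\mathcal G$, and its row sums are at most $2n/\lambda_2$. Consider the map
$$G\mapsto I_q\otimes O-\mu A_3^T\Sigma_3+\frac{\lambda_4}\mu H(G).$$
The absolute row sums of the second term are at most $\mu Mrn\le1/8$, and those of the third are at most $1/8$. Thus the map sends $\mathcal G$ into itself, and Brouwer's theorem gives a fixed point. At this point,
$$A(G)^T\Sigma=\tfrac{1-\mu}rI_q\otimes u\mathbf 1^T+\mu G+\mu^2A_3^T\Sigma_3=P+\lambda_4H .$$

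(3) Write $A=A'+A''$ and $\Sigma=\Sigma'+\Sigma''$, where one prime denotes the first block padded with zeros. Since $\mathbf 1^Tu=r-2/25$,
$$\begin{aligned}\|\Sigma A^T\|&\le\|\Sigma'A'^T\|+\|\Sigma''\|\|A'\|+\|\Sigma\|\|A''\|\\&\le1-\frac2{25r}+\sqrt{\frac{m'n}{m_1}}+\mu rmn\le1-\frac1{25r}.\end{aligned}$$

(4) The first claim follows from Equation (3). Row $i$ of $A$ is a multiple, by a factor at least $\mu^2$, of a vector $a^T$ such that $|a_l|\le r$, and $\Sigma_{il}a_l\ge1/5$ at unmarked positions. For the second block, this uses $17/25-1/4>1/5$. If $\|S\|_F\le R$, then
$$|a^T\iota(S)e_l|\le r\sqrt n\cdot\delta R\sqrt r\le1/10,$$
which proves the second claim. ∎

For $\|S\|_F\le R$, define a feasible point $w(S)$ by $Z=\iota(S)$ and $L=0$. At unmarked positions take $F=\Lambda^*/\gamma$, and at marked positions take $E=0$. The constraint determines the other entries of $E$ and $F$.

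**Lemma 3.2:** *In the setting of Lemma 3.1, let $\lambda_1\ge1$, $\lambda_3\ge0$ and $\lambda_2^2\le\gamma\mu^2/10$. Then (P3) has multiplier $\Lambda^*$ and solution set $\{w(S):S\in\mathcal C\}$, and $c=q$, $\ell=0$. Moreover:*

(a) *If $S\succeq0$ and $\|S\|_F\le R$, then $\Gamma(w(S))=\frac\gamma2(\mu^2\delta/\lambda_2)^2\nu(S)^2$.*

(b) *If $\|Z\|_*\le1$ and $\psi(w)\le1$, there is $S\succeq0$ with*
$$\|Z-\iota(S)\|_F+\|L\|_F+\|F-F^*\|_F+\nu(S)\le C\sqrt{\psi(w)}.$$

*The constant depends only on $q,M,R,K,\gamma,\lambda_2$. In particular, it does not depend on the coefficients $\alpha_h,\beta_h$.*

**Proof:** Put $F^*=\Lambda^*/\gamma$ and $f_0=\langle\Lambda^*,X\rangle-\|\Lambda^*\|_F^2/(2\gamma)$. By Lemma 3.1(2),
$$\begin{aligned}f(w)-\langle\Lambda^*,\mathcal R(w)\rangle-f_0={}&\big[\|Z\|_*-\langle P,Z\rangle\big]+\big[\lambda_1\|L\|_*-\langle\Lambda^*X^T,L\rangle\big]\\&+\big[\lambda_2\|E\|_1-\langle\Lambda^*,E\rangle\big]+\tfrac\gamma2\|F-F^*\|_F^2+\tfrac{\lambda_3}2\operatorname{Tr}(ZQZ^T).\end{aligned}\tag{4}$$
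All five terms are non-negative. Let $S$ be as in (a). Lemma 3.1(1) gives $c=q$ and $\iota(S)Q=0$. Lemma 3.1(4) and the bound on $\lambda_2$ give $\Sigma_{il}E_{il}\ge0$ at $w(S)$. Hence only the fourth term remains at $w(S)$, and it has the value stated in (a). It vanishes on $\mathcal C$. Therefore $f_0=f^*$, the multiplier is $\Lambda^*$, and (4) equals $\Gamma(w)$. Lemma 3.1(3) gives $\ell=0$.

For (b), apply Lemma 2.1 to the first term of (4) to obtain $S$. The second term is at least $\|L\|_*/(25r)$. The third is at least $\lambda_2$ times the $\ell_1$ norm of the marked entries of $E$. The fourth bounds $F-F^*$. Now restrict the identity
$$X-X\iota(S)=X(Z-\iota(S))+LX+E+F-\mathcal R(w)$$
to the marked positions, where $F^*=0$. Since $\|X\|\le\sqrt n/\lambda_2$, Lemma 3.1(4) gives the bound on $\nu(S)$.

If $w$ is a solution, then $\psi(w)=0$. The same argument, now without any bound on $Z$, gives $w=w(S)$ for some $S\in\mathcal C$. ∎

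### 3.2. Extension to all compact spectrahedra

**Theorem 3.3:** *Let $\mathcal Y\subset\mathbb S^d_+$ be a nonempty compact spectrahedron. Fix $K\ge2$, $\lambda_1\ge1$ and $\lambda_3,\gamma>0$. If $\lambda_2>0$ and $\lambda_4/\lambda_2>0$ are small enough, there is a data matrix with $(K+1)(d^2+d+2)$ columns for which (P3) and (P4) have the same solution set, and this set is affinely isomorphic to $\mathcal Y$. The same conclusion holds for each of (P1) and (P2), with any $\lambda_2>0$.*

**Proof:** A matrix $\hat Y\in\mathbb S^{d^2}$ has the form $I_d\otimes Y$ exactly when
$$\hat Y(e_i\otimes e_j)\in e_i\otimes\mathbb R^d\quad\text{and}\quad\hat Y(\mathbf 1\otimes e_j)\in\mathbf 1\otimes\mathbb R^d\qquad\text{for all }i,j.$$
In that case $\hat Y\operatorname{vec}(I_d)=\operatorname{vec}(Y)$. Let $q=d^2+d+2$ and
$$B=[\,I_{d^2},\ \mathbf 1\otimes I_d,\ \operatorname{vec}(I_d),\ 0\,]\in\mathbb R^{d^2\times q}.$$
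It follows that the matrices $I_d\otimes Y$ with $Y\in\mathcal Y$ are described by $\hat Y\succeq0$ and conditions $\hat YBe_l\in\mathcal V_l$. Here each $\mathcal V_l$ is an affine subspace, and $\mathcal V_q=\{0\}$.

Choose $\varrho\ge1$ with $d\operatorname{Tr}Y\le\varrho$ on $\mathcal Y$. Consider the column system
$$(S-\varrho\mathbf 1\mathbf 1^T)e_l\in B^T\mathcal V_l,\qquad l=1,\dots,q,$$
which needs at most $q^2$ equations. Since $B$ has full row rank, its symmetric solutions are the matrices $S=B^T\hat YB+\varrho\mathbf 1\mathbf 1^T$ with $\hat YBe_l\in\mathcal V_l$. The Schur complement of the entry $S_{qq}=\varrho$ shows that $S\succeq0$ exactly when $\hat Y\succeq0$. Thus $\mathcal C$ is affinely isomorphic to $\mathcal Y$.

The entries of members of $\mathcal C$ lie in $[0,2\varrho]$, so Lemma 3.2 applies with any $R\ge2\varrho q$. The map $S\mapsto w(S)$ is affine and injective, and $\iota(S)\ge0$ on $\mathcal C$. This settles (P3) and (P4).

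For (P2), take $\lambda_1=1$ and $\lambda_3=\lambda_4=0$, omit $F$, and put $f_0=\langle\Lambda^*,X\rangle$ in (4). The zero set is determined as before, and no upper bound on $\lambda_2$ is needed. For (P1), omit $L$ as well. ∎

This theorem also limits other algorithms. The semidefinite feasibility problem asks whether rational equations $\langle B_h,Y\rangle=b_h$ have a solution $Y\succeq0$. It is at least as hard as comparing numbers given by arithmetic circuits [18].

**Corollary 3.4:** *Suppose that a polynomial-time algorithm, given a rational $X$, returns a matrix within distance $1/(100n^3)$ of some optimal $Z$ of (P1) with $\lambda_2=1$. Then semidefinite feasibility is decidable in polynomial time. The same holds for (P2).*

**Proof:** We use two known facts. From any instance one can compute, in polynomial time, an instance with the opposite answer [16]. A feasible instance has a solution with trace at most $2^{2^J}$, where $J$ is a fixed polynomial in the input length [17].

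For the given instance, introduce variables $\theta,y_0,\dots,y_J$ and $Y\succeq0$, subject to
$$\langle B_h,Y\rangle=b_hy_J,\quad\operatorname{Tr}Y\le\theta,\quad y_0=\frac\theta2,\quad y_j\le\theta,\quad\begin{pmatrix}\theta&y_{j-1}\\y_{j-1}&y_j\end{pmatrix}\succeq0\quad(1\le j\le J).$$
Zero is a solution. A solution with $\theta>0$ has $y_J>0$ and so proves feasibility. Conversely, feasibility gives a solution with $\theta=1$ and $y_j=2^{-2^j}$.

Form the same system for the opposite instance, with a variable $\theta'$, and impose $\theta+\theta'=1$. The resulting set is nonempty. On it, $\theta$ is identically $1$ or identically $0$, according to the answer. Collect $\theta$, the matrix blocks and the slacks in a block-diagonal matrix of order $d$, with $\theta$ first. Its trace is at most $d$.

Apply the proof of Theorem 3.3 with $K=2$, $\varrho=d^2$ and $R=n^2$. Since $\lambda_4=0$, the fixed point $G$ is explicit, so $X$ is rational and computable in polynomial time. Every optimal $Z$ has the entry $\delta(\theta+\varrho)$ in row $(1,3)$ and column $(1,1)$, where $\delta=1/(30n^3)$. The assumed approximation therefore determines $\theta$. ∎

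## 4. Convergence analysis

Throughout this section, (P3) has a solution and (2) holds. Write $x=(F,L,Z)$, and define
$$V_k(w)=\eta\|F^k-F\|_F^2+\omega\|L^k-L\|_F^2+t_k\sigma^k\|Z^k-Z\|_F^2+t_k^2\|\Lambda^k-\Lambda^*\|_F^2,$$
$$\psi_k=\psi(w^k)+t_k^2\|\Lambda^k-\Lambda^*\|_F^2 .$$
The first lemma is a standard type of Fejér inequality; compare [3, Lemma 4.2]. The lower bound will need comparison points that are not optimal, so we prove it in the Appendix.

**Lemma 4.1:** *There is $C_1>0$, depending only on $\eta$, $\gamma$ and a positive lower bound for $\rho^0$, such that every feasible $w$ satisfies*
$$V_{k+1}(w)+C_1^{-1}t_k\psi_{k+1}\le V_k(w)+2t_k\Gamma(w).\tag{5}$$

The neighbourhood graph enters through the next lemma. Let $\mathcal X^*$ be the set of $x$-parts of solutions.

**Lemma 4.2:** *For $x$ in any bounded set, $\operatorname{dist}(x,\mathcal X^*)\le C\psi(w)^{1/2^N}$.*

**Proof:** We may assume that $\psi=\psi(w)\le1$. Put $P_1=X^T\Lambda^*-\nabla g(Z^*)\in\partial\|Z^*\|_*$ and $P_2=\Lambda^*X^T/\lambda_1\in\partial\|L^*\|_*$. Then $\Gamma(w)$ is the sum of the five non-negative terms
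$$\|Z\|_*-\langle P_1,Z\rangle,\qquad\lambda_1(\|L\|_*-\langle P_2,L\rangle),\qquad\lambda_2\|E\|_1-\langle\Lambda^*,E\rangle,$$
$$\tfrac\gamma2\|F-F^*\|_F^2,\qquad\tfrac{\lambda_3}2\|(Z-Z^*)Q^{1/2}\|_F^2 .$$
The third term vanishes on a polyhedral cone $\mathcal K$. Entrywise inspection shows that it is at least $\operatorname{dist}(E,\mathcal K)/C$.

Let $U_i,V_i$ be associated with $P_i$ as in Lemma 2.1. Let $\mathcal P$ be the polyhedron of symmetric matrices $\operatorname{diag}(S_1,S_2)$ such that $\bar Z=U_1S_1V_1^T$ and $\bar L=U_2S_2V_2^T$ satisfy
$$\bar ZQ=Z^*Q,\qquad X-X\bar Z-\bar LX-F^*\in\mathcal K.\tag{6}$$
Its positive semidefinite members correspond exactly to the solutions of (P3).

By the first condition, differences of members of $\mathcal P$ vanish on $\operatorname{range}(V_1^TQ)\times\{0\}$. This subspace has codimension
$$\dim\ker(QV_1)+\ell\le c+\ell=N.$$

Lemma 2.1 gives bounded $S_1,S_2\succeq0$ such that $(\bar L,\bar Z)$ is within $C\sqrt\psi$ of $(L,Z)$. They violate (6) by at most $C\sqrt\psi$. By Hoffman's bound, $\operatorname{diag}(S_1,S_2)$ is within $C\sqrt\psi$ of $\mathcal P$. Lemma 2.2 and the estimate $\|F-F^*\|_F\le C\sqrt\psi$ complete the proof. ∎

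**Theorem 4.3:** *Suppose that (P3) has a solution and (2) holds. From any initial point, $x^k$ converges to some $x^\infty\in\mathcal X^*$, and for $k\ge1$,*
$$\|x^k-x^\infty\|\le\begin{cases}C\exp(-s_k/C),&N=1,\\[2pt]C\,s_k^{-1/(2^N-2)},&N\ge2.\end{cases}$$
*The constant may depend on the instance, the parameters and the initial point.*

**Proof:** Put $p=2^N$, and let $d_k^2$ be the minimum of $V_k$ over the solutions. By (5), $d_k$ is non-increasing, and both $x^k$ and $t_k(\Lambda^k-\Lambda^*)$ are bounded. Lemma 4.2 then gives $d_k^p\le C\psi_k$. Hence
$$d_{k+1}^2+t_kd_{k+1}^p/C\le d_k^2 .$$
If $p=2$, this gives $d_k\le d_0\exp(-s_k/C)$, because $t_k\le t_0$.

Let $p\ge4$ and $d_{k+1}>0$, and put $a=d_{k+1}^{2-p}$. Since $t_k/a\le t_0d_0^{p-2}$,
$$d_k^{2-p}\le\frac a{1+t_k/(Ca)}\le a-\frac{t_k}{C'}$$
for some constant $C'$. Summation gives $d_k\le Cs_k^{-1/(p-2)}$.

Finally, apply (5) to a solution attaining $d_k$. It shows that $\|x^l-x^k\|\le Cd_k$ for all $l\ge k$. Thus $x^k$ converges at the stated rate, and its limit lies in the closed set $\mathcal X^*$. ∎

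## 5. A matching lower bound

Fix $N\ge2$ and put $p=2^N$. We need a column system of order exactly $N$ that attains the exponent of Lemma 2.2. Index the rows and columns by $0,\dots,N-1$, read modulo $N$, and consider
$$T_{00}=1,\qquad T_{0j}+T_{j+1,j}-T_{jj}=1\quad(j=1,\dots,N-1).\tag{7}$$
Let $\bar\nu(T)$ be the Euclidean norm of the violations.

**Lemma 5.1:** (a) *If $T\succeq0$ and $\bar\nu(T)\le B$, then $\|T-\mathbf 1\mathbf 1^T\|_F\le C\bar\nu(T)^{2/p}$, where $C$ depends only on $N$ and $B$.*

(b) *For $0<y\le0.99$ there is $T_y\succeq0$ such that*
$$(T_y)_{11}=1-y,\qquad\|T_y-\mathbf 1\mathbf 1^T\|_F\le Cy,\qquad\bar\nu(T_y)\le Cy^{p/2},$$
*where $C$ depends only on $N$.*

**Proof:** (a) Write $T_{ij}=\langle v_i,v_j\rangle$, and put $d_j=\|v_j-v_0\|$ and $\bar\nu=\bar\nu(T)$. Then $d_N=0$ and $|\|v_0\|^2-1|\le\bar\nu$. By (7),
$$d_j^2\le\langle v_{j+1}-v_0,v_j\rangle+2\bar\nu\le d_{j+1}\big(\sqrt{1+B}+d_j\big)+2\bar\nu .$$
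Hence $d_j^2\le d_{j+1}^2+2\sqrt{1+B}\,d_{j+1}+4\bar\nu$. Downward induction gives $d_j\le C\bar\nu^{2^{j-N}}$ for $1\le j<N$, and (a) follows.

(b) Let $T_y=zz^T$, where
$$z_0=1,\qquad z_1=\sqrt{1-y},\qquad z_{j+1}=1+\frac{(z_j-1)^2}{z_j}\quad(1\le j\le N-2).$$
Since $z_1\ge0.1$ and $z_j\ge1$ for $j\ge2$, we have $|z_j-1|\le Cy^{2^{j-1}}$. All equations in (7) hold except the last, which is violated by $(z_{N-1}-1)^2$. ∎

A poor error bound does not by itself make a given trajectory slow, because the trajectory may avoid the curve $T_y$. We therefore rescale the system so that this curve runs almost straight from the origin to the solution. We then show that the iterates cannot move far from it.

**Theorem 5.2:** *Fix integers $N,K\ge2$ and numbers $\lambda_1\ge1$, $\eta>3$ and $\lambda_3,\gamma,\rho_{\min}>0$. There are $\lambda_2,\lambda_4>0$ and a data matrix with $N(K+1)$ columns such that:*

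1. *(P3) has a unique solution, with $Z^*\ne0$, $c=N$ and $\ell=0$.*
2. *For all $\tau$ and $\{\rho^k\}$ satisfying (2) and $\rho^0\ge\rho_{\min}$, VSM started from $w^0=0$, $\Lambda^0=0$ satisfies*
$$\|Z^k-Z^*\|_F\ge\tfrac15\,\|Z^*\|_F\,(1+s_k)^{-1/(2^N-2)}\qquad\text{for all }k\ge0 .$$

**Proof:** We first choose the instance and then prove two claims about the iterates.

*The instance.* For $0<\zeta<1$, let $D$ be diagonal, with $D_{11}=1$ and all other diagonal entries equal to $\zeta$. Substitute $T=D^{-1}SD^{-1}$ in (7) and multiply by $\zeta^2/2$. This gives a properly scaled column system with $q=M=N$ and $\nu(S)=\zeta^2\bar\nu(T)/2$. By Lemma 5.1(a), its only positive semidefinite solution is $S^*=D\mathbf 1\mathbf 1^TD$.

Put $S_y=DT_yD$. For small $\zeta$, the matrices $S^*$ and $S_y$ have Frobenius norm at most $2$. We apply Section 3.1 with $R=2$ and write $\kappa=\delta r=1/(20n)$.

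The numbers $m,n,\mu,\delta$ and the first block $A'$ do not depend on $\zeta$ or $\lambda_2$. We have
$$\omega\ge\eta\|X\|^2\ge\eta\|A'\|^2/\lambda_2^2,\qquad\|\Lambda^*\|_F\le\lambda_2\sqrt{mn},\qquad\|Q\|\le2K .$$
Hence we can fix $\lambda_2$, independently of $\zeta$, so small that Lemma 3.2 applies and
$$\omega\kappa^2\ge1,\qquad\omega\le t_k\sigma^k\le2\omega,\qquad\Big(\frac{2\eta}{\gamma^2}+\frac1{\rho_{\min}^2}\Big)\|\Lambda^*\|_F^2\le\frac1{200}\tag{8}$$
for all admissible $\tau$ and $\{\rho^k\}$. Put $\lambda_4=\mu\lambda_2/(16n)$. Part 1 follows from Lemma 3.2.

Below, constants are independent of $\zeta$, $y$, $\tau$ and $\{\rho^k\}$. We choose $\zeta$ last, small enough for the finitely many requirements that appear.

Write $w_y=w(S_y)=(E_y,F_y,0,Z_y)$. Lemmas 3.2(a) and 5.1(b) give a constant $C_0$ such that
$$\Gamma(w_y)\le\varepsilon(y):=C_0\zeta^4y^p,\qquad\|F_y-F^*\|_F\le C\zeta^2y.\tag{9}$$
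The $(1,1)$ entry of $S_y-S^*$ is $-y$, and its other entries have modulus at most $C\zeta y$. In particular, $\|Z_y-Z^*\|_F\ge\kappa y$.

Call $(i,y)$ a *checkpoint* if $0<y\le0.99$ and $V_i(w_y)\le\omega\kappa^2y^2/100$.

*Claim 1. The pair $(0,0.99)$ is a checkpoint.*

For $y=0.99$ we have $\|S_y\|_F\le0.01+C\zeta\le0.02$. By (8) and (9),
$$\frac{V_0(w_y)}{\omega\kappa^2}\le2(0.02)^2+\frac1{200}+C\zeta^4\le\frac{y^2}{100}.$$

*Claim 2. Every checkpoint $(i,y)$ is followed by a checkpoint $(i',y')$ such that*
$$y'\ge y/2,\qquad s_{i'}-s_i\ge y^{2-p},\qquad\|Z^k-Z^*\|_F\ge0.8\kappa y\quad(i\le k\le i').$$

Put $\Delta=\omega\kappa^2y^2/(100\varepsilon(y))$. By (8) and the smallness of $\zeta$, we have $\Delta\ge\max\{4/\rho_{\min},\,2y^{2-p}\}$. For $k\ge i$ with $s_k-s_i\le\Delta$, summing (5) gives
$$V_k(w_y)+C_1^{-1}\sum_{l=i}^{k-1}t_l\psi_{l+1}\le\frac{3\omega\kappa^2y^2}{100}=3\Delta\varepsilon(y).\tag{10}$$
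Thus $\|Z^k-Z_y\|_F\le0.18\kappa y$ for these $k$. It follows that $\|Z^k-Z^*\|_F\ge0.8\kappa y$ and $\|Z^k\|_*\le3\kappa\sqrt n\le1$.

The indices $l$ with $\Delta/2<s_{l+1}-s_i\le\Delta$ have total weight $\sum t_l\ge\Delta/2-t_0\ge\Delta/4$. By (10), there is therefore an index $i'$ with
$$\Delta/2<s_{i'}-s_i\le\Delta,\qquad\psi_{i'}\le12C_1\varepsilon(y)\le1 .$$
Lemma 3.2(b) and the definition of $\psi_{i'}$ give $S\succeq0$ such that
$$\|Z^{i'}-\iota(S)\|_F+\|L^{i'}\|_F+\|F^{i'}-F^*\|_F+t_{i'}\|\Lambda^{i'}-\Lambda^*\|_F+\nu(S)\le C\zeta^2y^{p/2}.\tag{11}$$

The matrix $T=D^{-1}SD^{-1}$ satisfies $\bar\nu(T)\le Cy^{p/2}$, since the factor $\zeta^2$ cancels. Lemma 5.1(a) gives $\|T-\mathbf 1\mathbf 1^T\|_F\le Cy$. Hence every entry of $S-S^*$ other than the $(1,1)$ entry has modulus at most $C\zeta y$.

Put $\hat y=1-S_{11}\le1$ and $y'=0.99\hat y$. By (10) and (11),
$$|\hat y-y|\le\|S-S_y\|_F\le0.18y+C\zeta^2y\le0.2y .$$
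Thus $y/2\le y'\le\min\{0.99,1.2y\}$, and
$$\|S-S_{y'}\|_F\le0.01\hat y+C\zeta y\le y'/50 .$$
Combining this with (8), (9) and (11), we obtain
$$\frac{V_{i'}(w_{y'})}{\omega\kappa^2}\le2\Big(\frac{y'}{50}+C\zeta^2y\Big)^2+C\zeta^4y^2\le\frac{y'^2}{100}.$$
This proves Claim 2.

The two claims give checkpoints $(i_j,y_j)$ with $0=i_0<i_1<\cdots$. For $j\ge1$,
$$s_{i_j}\ge y_{j-1}^{2-p}\ge(2y_j)^{2-p}.$$
Together with $y_0=0.99$, this shows that $y_j\ge\frac12(1+s_k)^{-1/(p-2)}$ whenever $k\ge i_j$. For $i_j\le k\le i_{j+1}$ we conclude that
$$\|Z^k-Z^*\|_F\ge0.8\kappa y_j\ge0.4\kappa\,(1+s_k)^{-1/(p-2)} .$$
Since $\|Z^*\|_F\le2\kappa$, part 2 follows. ∎

**Corollary 5.3:** *On the instance of Theorem 5.2, and under its conditions on the parameters and initial point, $\|Z^k-Z^*\|_F=\Theta(s_k^{-1/(2^N-2)})$. As $\epsilon\to0$, the number of iterations needed to reach error $\epsilon$ is*

- *$\Theta(\epsilon^{-(2^N-2)})$ for a constant penalty, and no admissible penalty sequence has a better order;*
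- *$\exp(\Theta(\epsilon^{-(2^N-2)}))$ for the update rule of [3].*

**Proof:** Combine Theorems 4.3 and 5.2. We always have $s_k\le k/\rho^0$, with equality for a constant penalty. The rule of [3] gives $s_k=\Theta(\log k)$. Both theorems hold for every realized penalty sequence, so they cover adaptive choices. ∎

## 6. Conclusion

In this paper, we showed that the convergence theorem for VSM can be strengthened to the rate $O(s_k^{-1/(2^N-2)})$ for $N\ge2$, and that no larger exponent depending only on $N$ is valid. When the latent term is strictly inactive, the worst case is governed by the number of components of the neighbourhood graph. Already with two components, the original penalty rule can need $\exp(\Theta(\epsilon^{-2}))$ iterations where a constant penalty needs $\Theta(\epsilon^{-2})$. We also showed that, with the $\ell_1$ loss, using the data as their own dictionary does not simplify the possible compact solution sets.

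The extremal instances have $\ell=0$, $\lambda_1\ge1$ and small weights $\lambda_2,\lambda_4$. We have not determined the best exponent for each pair $(c,\ell)$ with $\ell>0$.

## References

[1] Liu G, Lin Z, Yan S, et al. Robust recovery of subspace structures by low-rank representation. IEEE Trans Pattern Anal Mach Intell. 2013;35(1):171–184.

[2] Liu G, Yan S. Latent low-rank representation for subspace segmentation and feature extraction. Proceedings of ICCV; 2011. p. 1615–1622.

[3] Liang R, Bai Y, Lin HX. A splitting method for the locality regularized semi-supervised subspace clustering. Optimization. 2020;69(5):1069–1096.

[4] He BS, Tao M, Yuan XM. A splitting method for separable convex programming. IMA J Numer Anal. 2015;35(1):394–426.

[5] Lin Z, Liu R, Li H. Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning. Mach Learn. 2015;99(2):287–325.

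[6] Davis D, Yin W. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

[7] Yu YL, Schuurmans D. Rank/norm regularization with closed-form solutions: application to subspace clustering. arXiv:1202.3772.

[8] Zhang H, Lin Z, Zhang C. A counterexample for the validity of using nuclear norm as a convex surrogate of rank. arXiv:1304.6233.

[9] Zhou Z, So AMC. A unified approach to error bounds for structured convex optimization problems. Math Program. 2017;165:689–728.

[10] Sturm JF. Error bounds for linear matrix inequalities. SIAM J Optim. 2000;10(4):1228–1248.

[11] Tanigawa S. Singularity degree of the positive semidefinite matrix completion problem. SIAM J Optim. 2017;27(2):986–1009.

[12] Borwein JM, Li G, Tam MK. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J Optim. 2017;27(1):1–33.

[13] Průša D, Werner T. Universality of the local marginal polytope. IEEE Trans Pattern Anal Mach Intell. 2015;37(4):898–904.

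[14] Cui Y, Ding C, Zhao X. Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. SIAM J Optim. 2017;27(4):2332–2355.

[15] Hoffman AJ. On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand. 1952;49:263–265.

[16] Ramana MV. An exact duality theory for semidefinite programming and its complexity implications. Math Program. 1997;77:129–162.

[17] Porkolab L, Khachiyan L. On the complexity of semidefinite programs. J Global Optim. 1997;10:351–365.

[18] Tarasov SP, Vyalyi MN. Semidefinite programming and arithmetic circuit evaluation. Discrete Appl Math. 2008;156(11):2070–2078.

## Appendix

**Proof of Lemma 2.1.** For unit vectors $u,v$, put $y=V^Tv$ and $\xi=1-u^TPv$. Then
$$2\xi=\|u-Pv\|^2+1-\|Pv\|^2\ge\|u-Pv\|^2+(1-\vartheta^2)\|v-Vy\|^2 .$$
Since $Pv-Uy=P(v-Vy)$,
$$\|uv^T-Uyy^TV^T\|_F\le\|u-Pv\|+2\|v-Vy\|\le3\sqrt{\frac{2\xi}{1-\vartheta^2}} .$$
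Apply this to each term of a singular value decomposition $Z=\sum\sigma_iu_iv_i^T$, and take $S=\sum\sigma_iy_iy_i^T$. The Cauchy–Schwarz inequality gives the result, because $\sum\sigma_i\xi_i=\|Z\|_*-\langle P,Z\rangle$. ∎

**Proof of Lemma 2.2.** Put $\epsilon=\operatorname{dist}(S,\mathcal P)$. By boundedness, it is enough to treat small $\epsilon$.

We first reduce to $d\le N$. In a suitable orthonormal basis, the members of $\mathcal P$ are
$$\begin{pmatrix}A&B\\B^T&D\end{pmatrix},$$
where $B,D$ are fixed and $A$ has order at most $N$. One member is positive semidefinite, so $D\succeq0$ and $B$ vanishes on $\ker D$. Compressing to the orthogonal complement of $\{0\}\times\ker D$ fixes $\mathcal P$, preserves semidefiniteness, and moves $S$ by at most $2\epsilon$. We may thus assume that $D\succ0$.

The Schur complement of the lower right block of $S$ is positive semidefinite. It lies within $C\epsilon$ of the polyhedron $\{A-BD^{-1}B^T\}$, whose positive semidefinite members correspond to those of $\mathcal P$. This completes the reduction.

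We now prove the bound with exponent $2^{1-d}$ by induction on $d$. The case $d=0$ is trivial. For $d=1$, the projection of $S$ onto $\mathcal P$ is non-negative.

Let $d\ge2$, and let $S'$ be the projection of $S$ onto $\mathcal P$. Suppose that $\mathcal P$ contains some $S_0\succeq aI$ with $a>0$. Then $(aS'+\epsilon S_0)/(a+\epsilon)$ lies in $\mathcal P\cap\mathbb S^d_+$ and is within $C\epsilon$ of $S$.

Otherwise, separation gives a nonzero $Y\succeq0$ with $\langle Y,\cdot\rangle\le0$ on $\mathcal P$. Hence $\langle Y,S\rangle\le C\epsilon$. Since $S$ is bounded and positive semidefinite, it is within $C\sqrt\epsilon$ of its compression to $\ker Y$. By Hoffman's bound, that compression is within $C\sqrt\epsilon$ of the polyhedron $\{T\in\mathcal P:YT=0\}$, which contains $\mathcal P\cap\mathbb S^d_+$. The induction hypothesis on $\ker Y$ finishes the proof. ∎

**Proof of Lemma 4.1.** Write $t=t_k$, $\mathcal Ax=F+LX+XZ$ and $\Delta x=x^{k+1}-x^k$. Let $\langle\cdot,\cdot\rangle_k$ be the inner product with weights $(\eta,\omega,t\sigma^k)$ on the blocks $(F,L,Z)$. Let $\|\cdot\|_\circ$ be the norm with weights $(\eta,\omega,\omega)$.

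Convexity and smoothness of $g$ give
$$g(Z^{k+1})-g(Z)\le\langle\nabla g(Z^k),Z^{k+1}-Z\rangle+\tfrac12\lambda_3\|Q\|\|\Delta Z\|_F^2 .$$
Add the subgradient inequalities for the four primal updates in (1). Since $w$ is feasible,
$$\Gamma(w^{k+1})-\Gamma(w)\le\langle\tilde\Lambda^k-\Lambda^*,\mathcal R(w^{k+1})\rangle-\rho^k\langle\Delta x,x^{k+1}-x\rangle_k+\tfrac12\lambda_3\|Q\|\|\Delta Z\|_F^2.\tag{A1}$$
By (1), $\mathcal R(w^{k+1})=t(\Lambda^k-\Lambda^{k+1})$ and $t(\tilde\Lambda^k-\Lambda^{k+1})=\mathcal A\Delta x$. Therefore
$$2t\langle\tilde\Lambda^k-\Lambda^*,\mathcal R(w^{k+1})\rangle=t^2\big(\|\Lambda^k-\Lambda^*\|_F^2-\|\Lambda^{k+1}-\Lambda^*\|_F^2-\|\Lambda^k-\tilde\Lambda^k\|_F^2\big)+\|\mathcal A\Delta x\|_F^2 .$$
Also,
$$-2\langle\Delta x,x^{k+1}-x\rangle_k+t\lambda_3\|Q\|\|\Delta Z\|_F^2=\|x^k-x\|_k^2-\|x^{k+1}-x\|_k^2-\|\Delta x\|_\circ^2 .$$
Since $\tau\|X\|^2\le1$, we have $\|\mathcal A\Delta x\|_F^2\le(3/\eta)\|\Delta x\|_\circ^2$. Multiply (A1) by $2t$, and use that $t_k$ and $t_k\sigma^k$ are non-increasing. This gives
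$$V_{k+1}(w)+2t\Gamma(w^{k+1})+J_k\le V_k(w)+2t\Gamma(w),\tag{A2}$$
where $J_k=(1-3/\eta)\|\Delta x\|_\circ^2+t^2\|\Lambda^k-\tilde\Lambda^k\|_F^2$.

It remains to bound $\psi_{k+1}$. The update of $F$ gives $\tilde\Lambda^k=\gamma F^{k+1}+\rho^k\eta\Delta F$. Hence
$$\mathcal R(w^{k+1})=t(\Lambda^k-\tilde\Lambda^k)+\mathcal A\Delta x,\qquad t(\Lambda^{k+1}-\Lambda^*)=t\gamma(F^{k+1}-F^*)+\eta\Delta F-\mathcal A\Delta x .$$
Since $\Gamma(w^{k+1})\ge\frac\gamma2\|F^{k+1}-F^*\|_F^2$ and $t_{k+1}\le t\le t_0$, we obtain
$$t\psi_{k+1}\le C_1\big(2t\Gamma(w^{k+1})+J_k\big),$$
where $C_1$ depends only on $\eta$, $\gamma$ and an upper bound for $t_0$. Substituting this into (A2) proves (5). ∎
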